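\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,parskip,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Exp}{\mathop{\mathbb{E}}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FS}{\mathcal{F}_{\mathcal{S}}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\Cl}{\mathsf{Cl}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Tr}{Tr}

\title{An inverse theorem for stabilizer rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse theorem for the Gowers-$3$ norm splits a quantum state into a short sum of stabilizer states and an unstructured residual. We determine when there is no residual at all. Let $z(\psi)$ be the fraction of $n$-qubit stabilizer states orthogonal to $\psi$. A state of stabilizer rank $k$ has $z(\psi)\geq 5^{-k}-2^{-n}$. We prove the converse: if $z(\psi)\geq\varepsilon$, then $\psi$ is \emph{exactly} a linear combination of $R(\varepsilon)$ stabilizer states, where $R(\varepsilon)$ is independent of $n$. This is a quantum counterpart of the theorem of Green and Tao that biased polynomials have bounded rank.

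We deduce that states of large stabilizer rank are algebraically generic: their random restrictions to $m$-qubit stabilizer codes rarely satisfy any given polynomial equation. In particular, almost all of these restrictions have the maximal rank $2^m$. Also, a class of states closed under postselected stabilizer operations is either Zariski dense or of bounded stabilizer rank. As a further application, Barnes--Wall lattice vectors of bounded length have bounded stabilizer rank in every dimension. Our proof uses compactness and gives no explicit bound on $R(\varepsilon)$.
\end{abstract}

\section{Introduction}

Higher-order Fourier analysis has two kinds of inverse theorems. The first kind concludes \emph{correlation}: a function with large Gowers norm correlates with a polynomial phase. The second kind concludes an \emph{identity}: a biased polynomial of bounded degree is exactly a function of boundedly many polynomials of lower degree~\cite{GT09,KL08}. The second kind explains why algebraic rank is the right measure of structure for polynomials. Closely related results show that polynomials and tensors of high rank behave like generic ones~\cite{BDE19,KZ20}.

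For quantum states, the first kind is well developed. A state with large Gowers-$3$ norm has large stabilizer fidelity~\cite{AD24,BDH24,MT24}. Building on this, Arunachalam and Dutt~\cite{AD25} decomposed every state into a part of small stabilizer rank and a residual of small stabilizer fidelity, and gave algorithms that find the decomposition. The conjecture behind their polynomial running time has since been proved~\cite{ADGG26}.

The structured part of such a decomposition is measured by the \emph{stabilizer rank} $\chi(\psi)$, the least number of stabilizer states whose span contains $\psi$~\cite{BSS16}. Much is now known about what small rank implies. It bounds the stabilizer fidelity and extent, and so permits tomography~\cite{MT24,KS25,Dut26,SL26}. It also fails exponentially for tensor powers of magic states~\cite{LZ26,LR26}. We know of no general result in the opposite direction, with small rank as its \emph{conclusion}. The Gowers norm cannot give one, since states of rank $2^n$ lie arbitrarily close to $\ket{0^n}$. This leads to our question.
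\begin{quote}
\centering
\emph{Is there a statistic of a quantum state that is large exactly when\\ its stabilizer rank is bounded?}
\end{quote}

\subsection{Main results}

The answer is yes, and the statistic is the probability of a zero amplitude:
\[
z(\psi)=\Pr_{s}\big[\la s|\psi\ra=0\big],\qquad s \text{ a uniformly random stabilizer state.}
\]
Equivalently, $z(\psi)$ is the expected fraction of impossible outcomes when $\psi$ is measured after a random Clifford unitary. Below, $\psi$ may be any vector unless we call it a unit vector.

\textbf{\emph{1. The inverse theorem.}}

\begin{theorem}\label{thm:main}
For every $\varepsilon>0$ there is an integer $R(\varepsilon)$ such that, for all $n$ and all $\psi\in\CC^{2^n}$,
\[
z(\psi)\geq\varepsilon\quad\Longrightarrow\quad\chi(\psi)\leq R(\varepsilon).
\]
Conversely, $z(\psi)\geq 5^{-\chi(\psi)}-2^{-n}$.
\end{theorem}

The converse is a pigeonhole argument of the kind used in~\cite{PSV22}, and our contribution is the forward direction. It makes no assumption on the amplitudes of $\psi$, and its conclusion has no error term. For instance, $O(5^k)$ random queries of the form ``is $\la s|\psi\ra=0$?'' distinguish rank at most $k$ from rank above a constant $K(k)$, however close the two cases are in norm.

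There is also a robust form, in the spirit of inverse Littlewood--Offord theory~\cite{TV09}. The rank in it does not depend on the accuracy $\eta$.

\begin{theorem}\label{thm:robust}
For all $\varepsilon,\eta>0$ there is $\gamma>0$ such that the following holds for all $n$. If a unit vector $\psi$ satisfies $\Pr_s[\,|\la s|\psi\ra|\leq\gamma 2^{-n/2}\,]\geq\varepsilon$, then $\psi$ is within distance $\eta$ of a vector of stabilizer rank at most $R(\varepsilon/2)$.
\end{theorem}

\begin{table}[ht]
\small\centering
\begin{tabular}{|c|c|c|}
\hline
Reference & Hypothesis & Conclusion\\ \hline
\cite{AD24,BDH24,MT24} & Gowers-$3$ norm $\geq\varepsilon$ & stabilizer fidelity $\geq\mathrm{poly}(\varepsilon)$\\ \hline
\cite{AD25} & none & rank $\mathrm{poly}(1/\varepsilon)$, plus a residual of fidelity $\leq\varepsilon$\\ \hline
\cite{SL26} & rank $\leq k$ & extent $\leq 2^{O(\sqrt{k\log k})}$\\ \hline
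\emph{This work} & $z(\psi)\geq\varepsilon$ & rank $\leq R(\varepsilon)$, no residual\\ \hline
\end{tabular}
\caption{Dimension-free structure theorems for stabilizer decompositions.}
\end{table}

\textbf{\emph{2. States of high rank are generic.}} For a Clifford unitary $C$ and $m\leq n$, call $(\bra{0^{n-m}}\otimes I)C\psi$ an \emph{$m$-qubit restriction} of $\psi$. It is a \emph{random} restriction if $C$ is uniform. Restricting never increases stabilizer rank.

\begin{theorem}\label{thm:generic}
Let $p$ be a nonzero polynomial on $\CC^{2^m}$ and let $\varepsilon>0$. There is $R(p,\varepsilon)$ such that if $\chi(\psi)>R(p,\varepsilon)$, then $p$ vanishes on a random $m$-qubit restriction of $\psi$ with probability less than $\varepsilon$.
\end{theorem}

Thus bounded rank is the only reason for the restrictions of a state to obey an algebraic constraint. This gives stabilizer analogues of the random restriction theorem for tensors~\cite{BC24} and of the universality of high strength~\cite{BDE19,KZ20}.

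\begin{corollary}\label{cor:local}
\begin{enumerate}[$(i)$]
\item For all $m$ and $\varepsilon>0$, if $\chi(\psi)$ is large enough in terms of $m$ and $\varepsilon$, then a random $m$-qubit restriction of $\psi$ has the maximal stabilizer rank $2^m$ with probability at least $1-\varepsilon$.
\item Let $\mathcal{C}$ be a class of vectors, on varying numbers of qubits, that is closed under restrictions. Then $\mathcal{C}$ has unbounded stabilizer rank if and only if $\mathcal{C}\cap\CC^{2^m}$ is Zariski dense for every $m$.
\end{enumerate}
\end{corollary}

\textbf{\emph{3. Gapped states and Barnes--Wall lattices.}} The Barnes--Wall lattice $\mathsf{BW}_n$ is the $\mathbb{Z}[i]$-span of $\{\ket0,(\ket0+\ket1)/(1+i)\}^{\otimes n}$. Its shortest vectors are the stabilizer states, up to phase~\cite{KS24}. Kalra and Sinha~\cite{KS25} showed that a state of small rank is close to a multiple of a short lattice vector. We prove an exact converse, under a weaker hypothesis that does not mention lattices.

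\begin{theorem}\label{thm:gap}
Let $N\geq1$, and let $\psi$ be a unit vector such that $|\la s|\psi\ra|^2$ is either $0$ or at least $2^{-n}/N$ for every stabilizer state $s$. Then $\chi(\psi)\leq\max\{72N,\,R(1/(72N))\}$. The same bound holds for every $v\in\mathsf{BW}_n$ with $\|v\|^2\leq N$.
\end{theorem}

For fixed $\varepsilon$ and $N$, the states in Theorems~\ref{thm:main} and~\ref{thm:gap} can therefore be learned from copies in polynomial time, by~\cite[Corollary~1.6]{SL26}.

\textbf{What is not proved.} These results are qualitative. The bounds are independent of $n$, but we obtain no explicit estimate for $R(\varepsilon)$. In particular, we do not improve the dependence on $k$ in~\cite{SL26}, and learning rank-$k$ states in time $\mathrm{poly}(n,k)$ remains open.

\subsection{Proof sketch}

Regard $h_\psi(s)=2^{n/2}\la s|\psi\ra$ as a random variable. We must show that it has no large atom at zero unless $\chi(\psi)$ is bounded. We take a limit along a sequence of counterexamples, as is common in higher-order Fourier analysis~\cite{Sze12}.

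\textbf{\emph{(i) A limiting decomposition.}} In the limit, the decomposition of~\cite{AD25} becomes an orthogonal expansion $\psi=\sum_\alpha c_\alpha e_\alpha+u$. The $e_\alpha$ are stabilizer states drawn from bases that are infinitely far from one another, and $u$ has stabilizer fidelity zero.

\textbf{\emph{(ii) The residual is Gaussian.}} We show that $h_u$ is a Gaussian independent of all the $h_{e_\alpha}$. An atom therefore forces $u=0$. The method of moments does not apply directly, because the variables $h_{e_\alpha}$ have heavy tails. We avoid this by conditioning on the Lagrangian of $s$, which makes them bounded.

\textbf{\emph{(iii) The series terminates.}} Suitable partial sums of $\sum_\alpha c_\alpha h_{e_\alpha}$ form a martingale. Using this and the $2$-design property, we show that an infinite series of this form cannot vanish on a set of positive measure. The model for this step is Zygmund's uniqueness theorem for lacunary series~\cite{Zyg}.

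\textbf{\emph{(iv) From approximate to exact.}} So far, $\psi$ is only $o(1)$-close to a vector $a$ of bounded rank. However, $h_a$ takes essentially finitely many absolute values, so it vanishes \emph{exactly} on almost all zeros of $h_\psi$. We project $a$ away, rescale, and repeat. Each round adds a dimension to a subspace that is orthogonal to an $\varepsilon-o(1)$ fraction of stabilizer states. Such a subspace has dimension at most $1/\varepsilon$, so the process ends with nothing left over.

\subsection{Open questions}
\begin{enumerate}
\item \emph{Explicit bounds.} Can one take $R(\varepsilon)=\mathrm{poly}(1/\varepsilon)$?
\item \emph{Extent of lattice vectors.} Does every $v\in\mathsf{BW}_n$ have stabilizer extent polynomial in $\|v\|$? With the rounding argument of~\cite{KS25} and the learner of~\cite{ADGG26}, this would be a route to polynomial dependence on the rank in tomography.
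\item \emph{Other families.} Does Theorem~\ref{thm:main} hold for qudits, or for phase states of higher degree?
\end{enumerate}

\subsection{Organization of paper}
Section~\ref{sec:prelim} collects background. Section~\ref{sec:moments} proves two moment estimates. Section~\ref{sec:inverse} proves Theorems~\ref{thm:main} and~\ref{thm:robust}, and Section~\ref{sec:apps} contains the applications.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weyl operators and stabilizer bases}

Let $W_P$, for $P\in\FF_2^{2n}$, be the Hermitian Weyl operators. Let $\Cl_n$ be the finite group generated by the Hadamard, phase and CNOT gates. It is a unitary $2$-design. A stabilizer state $s$ has the Lagrangian $L(s)=\{P:W_Ps=\pm s\}$, and $\la s|W_P|s\ra=0$ for $P\notin L(s)$. The \emph{distance} between two Lagrangians is $d(L,L')=n-\dim(L\cap L')$. This is a metric.

For every Lagrangian $L$, fix $C_L\in\Cl_n$ with $L(C_L\ket{0^n})=L$, and write $\ket{L,x}=C_L\ket{x}$. We call $x\in\FF_2^n$ the \emph{label} of this state. The following facts are standard.

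\begin{fact}\label{fact:bases}
\begin{enumerate}[$(a)$]
\item Up to phase, the states with Lagrangian $L$ are the $\ket{L,x}$. A uniformly random Weyl operator maps every $\ket{L,x}$ to a phase times $\ket{L,x+q}$, where $q$ is uniform and does not depend on $x$.
\item $\la L,x|L',y\ra$ is either $0$ or an eighth root of unity times $2^{-d(L,L')/2}$. In particular, $\ket{L',y}$ is a combination of $2^{d(L,L')}$ of the states $\ket{L,x}$.
\item For fixed $L'$ and uniform $L$, we have $\Exp|L\cap L'|\leq2$.
\end{enumerate}
\end{fact}

Let $\Omega_n$ be the set of stabilizer states with all global phases allowed. Let $\mu$ be the measure on $\Omega_n$ that picks a uniform state and a uniform phase. For $v\in\CC^{2^n}$ put
\[
h_v(s)=2^{n/2}\la s|v\ra,\qquad Z(v)=\{s\in\Omega_n:h_v(s)=0\},
\]
so that $z(v)=\mu(Z(v))$. We write $\Exp[\,\cdot\mid L]$ for the expectation conditioned on $L(s)$.

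\begin{fact}\label{fact:collision}
For fixed $x\neq y$ and uniform $C\in\Cl_n$, we have $\Pr[\bra{x}C\psi=\bra{y}C\psi]=z(\psi)$. Hence for independent uniform $x,y$ this probability is at most $z(\psi)+2^{-n}$.
\end{fact}
\begin{proof}
The state $C^\dagger(\ket{x}-\ket{y})/\sqrt2$ is a uniformly random stabilizer state, up to phase.
\end{proof}

\subsection{Gowers norm and inverse theorem}

For a unit vector $v$, let $\FS(v)=\max_s|\la s|v\ra|^2$. Let $G(v)=2^{-n}\sum_P\la v|W_P|v\ra^4\leq1$ be the eighth power of its Gowers-$3$ norm.

\begin{theorem}[\cite{AD24,BDH24,MT24}]\label{thm:gowers}
There are constants $c,C>0$ such that $\FS(v)\geq c\,G(v)^C$ for every unit vector $v$.
\end{theorem}

We only use that $\FS(v)\to0$ implies $G(v)\to0$.

\subsection{Moments of random stabilizer states}

Let $\Sigma_t$ be the set of $t$-dimensional subspaces $T\subseteq\FF_2^t\oplus\FF_2^t$ that contain the all-ones word and satisfy $|x|\equiv|y|\pmod 4$ for all $(x,y)\in T$. Every such $T$ is a self-dual code. We identify words with their supports. For $v_1,\dots,v_{2t}\in\CC^{2^n}$ define
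\[
\Lambda_T(v_1,\dots,v_{2t})=\sum_{(y_1,\dots,y_{2t})\in T\otimes\FF_2^n}\ \prod_{k\leq t}\overline{v_k(y_k)}\prod_{k>t}v_k(y_k).
\]

\begin{theorem}[\cite{GNW21}]\label{thm:gnw}
With $\theta_{n,t}=\prod_{k=0}^{t-2}(1+2^{k-n})^{-1}$,
\[
\Exp\Big[\prod_{k\leq t}\overline{h_{v_k}}\prod_{k>t}h_{v_k}\Big]=\theta_{n,t}\sum_{T\in\Sigma_t}\Lambda_T(v_1,\dots,v_{2t}).
\]
Moreover, $\Lambda_T(e,\dots,e)=1$ for every stabilizer state $e$.
\end{theorem}

\begin{fact}\label{fact:design}
We have $\Exp|h_v|^2=\|v\|^2$ and $\Exp|h_v|^4\leq2\|v\|^4$. If $v_1,\dots,v_r$ are orthonormal and $S=\sum_i|h_{v_i}|^2$, then $\Exp(S-r)^2\leq r$. The stabilizer states orthogonal to an $r$-dimensional subspace have measure at most $1/(r+1)$.
\end{fact}
\begin{proof}
The cases $t=1,2$ of Theorem~\ref{thm:gnw} give the first two claims, as well as $\Exp S=r$ and $\Exp S^2\leq r^2+r$. By Cauchy--Schwarz, $\Pr[S>0]\geq r/(r+1)$.
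\end{proof}

\section{Moment estimates in a random stabilizer basis}\label{sec:moments}

We first bound a single term of Theorem~\ref{thm:gnw}. When all the $v_k$ are equal, bounds of this type are known from work on the Clifford commutant~\cite{BELMO25,BL25}.

\begin{lemma}\label{lem:term}
Every $T\in\Sigma_t$ has a basis $B_T$ such that, for all $c\in B_T$ and all unit vectors $v_1,\dots,v_{2t}$,
\[
|\Lambda_T|\leq1\qquad\text{and}\qquad|\Lambda_T|^2\leq2^{-n}\sum_P\prod_{k\in c}|\la v_k|W_P|v_k\ra|.
\]
\end{lemma}
\begin{proof}
Choose an information set $I$ of $T$, so that $T=\{(x,Ox):x\in\FF_2^I\}$ after reordering the coordinates. Self-duality gives $O^{-1}=O^{\top}$. For $k\notin I$ let $c_k=\{k\}\cup\{l\in I:O_{kl}=1\}$. These $t$ words are independent and lie in $T^\perp=T$. Let $B_T$ consist of them.

Let $f_k$ be $v_k$ or $\overline{v_k}$, whichever appears in $\Lambda_T$. Let $U\ket{x}=\ket{Ox}$ act on $t$ registers of $n$ qubits. Then
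\[
\Lambda_T=\Big\la\bigotimes_{k\notin I}\overline{f_k}\,\Big|\,U\,\Big|\bigotimes_{l\in I}f_l\Big\ra,
\]
so $|\Lambda_T|\leq1$. If $\sigma_k$ is the marginal of $U\bigotimes_l f_l$ on register $k$, then
\[
|\Lambda_T|^2\leq\la\overline{f_k}|\sigma_k|\overline{f_k}\ra=2^{-n}\sum_P\Tr(\sigma_kW_P)\,\la\overline{f_k}|W_P|\overline{f_k}\ra .
\]
Since $O^{-1}=O^\top$, pulling back $W_P$ on register $k$ through $U$ gives, up to phase, $W_P$ on each register $l$ with $O_{kl}=1$. Thus $|\Tr(\sigma_kW_P)|=\prod_{l\in c_k\cap I}|\la f_l|W_P|f_l\ra|$. Finally, conjugating a vector does not change $|\la f|W_P|f\ra|$.
\end{proof}

A \emph{monomial} is a product of factors $h_v$ and $\overline{h_v}$. It is \emph{balanced} if it has equally many factors of each kind. An unbalanced monomial $M$ has $\Exp[M\mid L]=0$, because of the random phase. Balanced monomials $M,M'$ do not depend on the phase, so Fact~\ref{fact:bases}$(a)$ gives
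\begin{equation}\label{eq:twosample}
\Exp\Big[\Exp[M\mid L]\cdot\overline{\Exp[M'\mid L]}\Big]=\Exp_Q\Exp_s\Big[M(s)\overline{M'(Qs)}\Big],
\end{equation}
where $Q$ is a uniformly random Weyl operator. As $h_v(Qs)=h_{Qv}(s)$, Theorem~\ref{thm:gnw} applies to the inner expectation. We refer to the coordinates coming from $M$ and from $M'$ as the first and second \emph{sample}.

\subsection{Stabilizer states from distant bases}

\begin{lemma}\label{lem:signs}
Let $M$ be a monomial with $r$ factors, each coming from a stabilizer state. Suppose that $\ell$ of these states are $\ket{L_0,x_1},\dots,\ket{L_0,x_\ell}$, and that the others have Lagrangians at distance at least $\Delta$ from $L_0$. If $\ell$ is odd or $x_1+\dots+x_\ell\neq0$, then
\[
\Exp\big|\Exp[M\mid L]\big|^2\leq|\Sigma_r|\big(2^{-\Delta/2}+2^{\ell-n}\big).
\]
\end{lemma}
\begin{proof}
We may assume that $M$ is balanced. By~\eqref{eq:twosample}, it suffices to show $\Exp_Q|\Lambda_T|\leq2^{-\Delta/2}+2^{\ell-n}$ for each $T\in\Sigma_r$. Let $J$ be the set of the $2\ell$ coordinates that carry the listed states. Up to phase these are $\ket{L_0,y_k}$, where the labels $y_k$ are $x_1,\dots,x_\ell$ in the first sample and $x_1+q,\dots,x_\ell+q$ in the second. Here $q$ is uniform.

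Suppose that some $c\in B_T$ meets both $J$ and its complement. Then Lemma~\ref{lem:term} gives $|\Lambda_T|^2\leq2^{-n}|L_0\cap L'|\leq2^{-\Delta}$, where $L'$ is one of the other Lagrangians.

Otherwise $T=T_J\oplus T'$, with $T_J$ supported on $J$ and $T'$ on its complement. Both summands are self-orthogonal and their dimensions add up to $r$, so both are self-dual. We claim that
\begin{equation}\label{eq:labels}
\Lambda_T\neq0\quad\Longrightarrow\quad\sum_{k\in c}y_k=0\ \text{ for all }c\in T_J.
\end{equation}
Fix $c\in T_J$ and a Pauli operator $W$, and replace $v_k$ by $Wv_k$ for all $k\in c$. The shift part of $W$ permutes $T\otimes\FF_2^n$, because $c\in T$. Its sign part is constant on $T\otimes\FF_2^n$, because $c\in T^\perp$. So $\Lambda_T$ is multiplied by a scalar that depends only on $c$ and $W$. For $W=C_{L_0}Z^bC_{L_0}^\dagger$ this scalar is $1$, as we see by taking every $v_k=\ket{L_0,0}$. For our vectors, the same replacement multiplies $\Lambda_T$ by $(-1)^{b\cdot\sum_{k\in c}y_k}$. Since $b$ is arbitrary, \eqref{eq:labels} follows.

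Now suppose that $\Lambda_T\neq0$ and $q\notin\mathrm{span}(x_1,\dots,x_\ell)$. Let $J_2\subseteq J$ be the $\ell$ coordinates in the second sample. By~\eqref{eq:labels}, every $c\in T_J$ meets $J_2$ in an even number of places. Hence $J_2\in T_J^\perp=T_J$. Taking $c=J_2$ shows that $\ell$ is even and $\sum_kx_k=0$, contrary to assumption. Therefore $\Pr_Q[\Lambda_T\neq0]\leq2^{\ell-n}$.
\end{proof}

\subsection{Vectors of small stabilizer fidelity}

Let $g_{ab}=a!$ if $a=b$, and $g_{ab}=0$ otherwise. These are the moments $\Exp[\zeta^a\bar\zeta^b]$ of a standard complex Gaussian $\zeta$.

\begin{lemma}\label{lem:gauss}
Fix $a,b,r\geq0$. Let $M$ be a monomial with $r$ factors, each coming from a stabilizer state, and let $u$ be a unit vector. Then
\[
\Exp\Big|\Exp\big[M\cdot(h_u^a\overline{h_u}^{\,b}-g_{ab})\,\big|\,L\big]\Big|^2\to0\qquad\text{as }\FS(u)\to0,
\]
uniformly in $n$ and in the stabilizer states.
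\end{lemma}
\begin{proof}
Note that $n\to\infty$, since $\FS(u)\geq2^{-n}$. Write $M_{ab}=Mh_u^a\overline{h_u}^{\,b}$. If $M_{ab}$ is unbalanced, then either $g_{ab}=0$ or $M$ is unbalanced, and the conditional expectation is zero. So assume that $M_{ab}$ is balanced. We claim that for all fixed exponents,
\begin{equation}\label{eq:wick}
\Exp_{Q,s}\big[M_{a_1b_1}(s)\overline{M_{a_2b_2}(Qs)}\big]=g_{a_1b_1}g_{a_2b_2}\Exp_{Q,s}\big[M(s)\overline{M(Qs)}\big]+o(1),
\end{equation}
provided that $M_{a_1b_1}$ and $M_{a_2b_2}$ are balanced. Given this, expand the square in the statement using~\eqref{eq:twosample}. If $a\neq b$ there is one term, and it is $o(1)$. If $a=b$ there are four terms, and they cancel up to $o(1)$.

To prove~\eqref{eq:wick}, expand its left side by Theorem~\ref{thm:gnw}. Fix $T$ and a coordinate $k$ that carries $u$ or $Qu$.
\begin{itemize}
\item Suppose that $k$ lies in no word of $T$ of weight two. Since $T$ contains the all-ones word and has only even weights, $k$ lies in some $c\in B_T$ of weight at least four. Keep four of the factors in Lemma~\ref{lem:term}, including the $k$th, and apply H\"older's inequality. This gives $|\Lambda_T|^2\leq G(u)^{1/4}$, which is $o(1)$ by Theorem~\ref{thm:gowers}.
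\item Suppose that $\{k,l\}\in T$. By self-duality this word spans a direct summand of $T$. By the condition modulo $4$, exactly one of the two coordinates is conjugated. So $|\Lambda_T|\leq|\la v_k|v_l\ra|$. If $v_l$ is a stabilizer state, this is at most $\sqrt{\FS(u)}$. If $k$ and $l$ carry $u$ and $Qu$ from different samples, its average over $Q$ is at most $2^{-n/2}$.
\end{itemize}
Up to $o(1)$, the only $T$ that contribute are therefore direct sums of two pieces. The first is a matching, within each sample, of the factors $h_u$ with the factors $\overline{h_u}$. The second is an arbitrary $T'\in\Sigma_r$ on the remaining coordinates. There are $g_{a_1b_1}g_{a_2b_2}$ such matchings, and for each of them $\Lambda_T=\Lambda_{T'}$. Since $\theta_{n,t}\to1$, applying Theorem~\ref{thm:gnw} to the sum over $T'$ gives~\eqref{eq:wick}.
\end{proof}

\section{The inverse theorem}\label{sec:inverse}

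\subsection{The limit model}

Fix a sequence $n_j$ and a nonprincipal ultrafilter on the indices $j$. All limits in $j$ are taken along this ultrafilter, and ``for most $j$'' means for a set of indices that belongs to it. Assume that $\lim n_j=\infty$.

Let $\calH$ be the Hilbert space of bounded sequences $v=(v_j)$ with $v_j\in\CC^{2^{n_j}}$, modulo null sequences, under the inner product $\la v|w\ra=\lim\la v_j|w_j\ra$. Let $(\Omega,\mu)$ be the ultraproduct of the probability spaces $\Omega_{n_j}$, with its Loeb measure~\cite{Loe75}. We need one property of it. If measurable functions $\varphi_j$ are bounded in $L^2$, then $\lim\varphi_j$ is an integrable function on $\Omega$ and $\Exp[\lim\varphi_j]=\lim\Exp\varphi_j$.

For $v\in\calH$ put $h_v=\lim h_{v_j}$. By Theorem~\ref{thm:gnw} and Lemma~\ref{lem:term}, each moment of $h_{v_j}$ is bounded in $j$, so all mixed moments pass to the limit. Hence $v\mapsto h_v$ is a linear isometry from $\calH$ into $L^2(\Omega)$, and the moment inequalities of Fact~\ref{fact:design} hold in $\calH$.

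Call two sequences of Lagrangians \emph{equivalent} if $\lim d(L_j,L_j')<\infty$, and choose one representative from each class. An \emph{index} $\alpha$ consists of a representative $(L_j)$ and a label $(x_j)$ in the ultraproduct of the spaces $\FF_2^{n_j}$. Put $e_{\alpha,j}=\ket{L_j,x_j}$ and $e_\alpha=(e_{\alpha,j})\in\calH$.

By Fact~\ref{fact:bases}$(b)$, the $e_\alpha$ are orthonormal, and every sequence of stabilizer states is a finite combination of them in $\calH$. Every $\psi\in\calH$ thus has an orthogonal decomposition
\begin{equation}\label{eq:profile}
\psi=\sum_\alpha c_\alpha e_\alpha+u,
\end{equation}
where countably many $c_\alpha$ are nonzero and $u$ is orthogonal to every sequence of stabilizer states. If $u\neq0$, then $\lim\FS(u_j/\|u_j\|)=0$.

For a finite set $F$ of indices, let $\calB_F$ be the $\sigma$-algebra generated by the $h_{e_\alpha}$ with $\alpha\in F$. Call $F$ \emph{closed} if, for each representative, the labels that occur with it in $F$ form an affine subspace or the empty set. Every finite set lies in a finite closed set.

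\begin{lemma}\label{lem:limit}
\begin{enumerate}[$(i)$]
\item If $F$ is closed and $\beta\notin F$, then $\Exp[h_{e_\beta}\mid\calB_F]=0$.
\item If $u\in\calH$ is a unit vector orthogonal to every $e_\alpha$, then $h_u$ is a standard complex Gaussian, independent of $\calB_F$ for every finite $F$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\xi_j=(h_{e_{\alpha,j}})_{\alpha\in F}$. We first prove a transfer principle. Let $\varphi_j$ be bounded in $L^2$, and suppose that $\Exp|\Exp[\varphi_jM(\xi_j)\mid L]|^2\to0$ for every monomial $M$. We claim that then $\Exp[\lim\varphi_j\mid\calB_F]=0$.

Let $f:\CC^F\to\CC$ be continuous with $|f|\leq1$, and fix $B,\delta>0$. Choose a polynomial $\tilde f$ in the coordinates and their conjugates with $|f-\tilde f|\leq\delta$ on the polydisc of radius $B$. Consider the event that $|L(s)\cap L(e_{\alpha,j})|\leq B^2$ for all $\alpha\in F$. It depends only on $L(s)$. By Fact~\ref{fact:bases}, it fails with probability at most $2|F|/B^2$, and when it holds $\xi_j$ lies in the polydisc. Therefore
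\[
\big|\Exp[\varphi_jf(\xi_j)]\big|\leq\|\varphi_j\|_2\Big(\frac{\sqrt{2|F|}}{B}+\delta\Big)+\Exp\big|\Exp[\varphi_j\tilde f(\xi_j)\mid L]\big|.
\]
The last term tends to zero. Letting $B\to\infty$ and $\delta\to0$ gives $\lim\Exp[\varphi_jf(\xi_j)]=0$, which proves the claim.

$(i)$ Take $\varphi_j=h_{e_{\beta,j}}$. In $\varphi_jM(\xi_j)$, consider the factors that have the same representative as $\beta$. If their number were even and their labels summed to zero, then the label of $\beta$ would be a sum of an odd number of labels from $F$. This is impossible because $F$ is closed. All other factors have Lagrangians whose distance from that of $\beta$ tends to infinity. So Lemma~\ref{lem:signs} supplies the hypothesis of the transfer principle.

$(ii)$ Take $\varphi_j=h_{u_j}^a\overline{h_{u_j}}^{\,b}-g_{ab}$ with unit vectors $u_j$. By Lemma~\ref{lem:gauss} and the transfer principle, $\Exp[h_u^a\overline{h_u}^{\,b}\mid\calB_F]=g_{ab}$. Thus, conditioned on any event in $\calB_F$ of positive measure, $h_u$ has the moments of a standard complex Gaussian. That law is determined by its moments.
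\end{proof}

\subsection{Zero sets in the limit}

\begin{prop}\label{prop:unique}
If $\psi\in\calH$ and $h_\psi$ vanishes on a set of positive measure, then $\psi$ is a finite linear combination of the $e_\alpha$.
\end{prop}
\begin{proof}
Let $E=\{h_\psi=0\}$ and $p=\mu(E)>0$. Expand $\psi$ as in~\eqref{eq:profile}. Choose finite closed sets $F_1\subseteq F_2\subseteq\cdots$ whose union contains every $\alpha$ with $c_\alpha\neq0$. Write $\calB_K=\calB_{F_K}$, and let $\calB_\infty$ be the $\sigma$-algebra generated by all the $\calB_K$.

\emph{The residual vanishes.} Suppose that $u\neq0$. By Lemma~\ref{lem:limit}$(ii)$, $h_\psi$ is the sum of a $\calB_\infty$-measurable variable and an independent nondegenerate Gaussian. It then has no atoms, a contradiction. So $u=0$, and $E\in\calB_\infty$ up to a null set.

\emph{The tails are small on $E$.} Suppose that infinitely many $c_\alpha$ are nonzero. Put
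\[
a_K=\sum_{\alpha\in F_K}c_\alpha e_\alpha,\qquad w_K=\frac{\psi-a_K}{\|\psi-a_K\|},\qquad X_K=h_{w_K},\qquad Y_K=\frac{-h_{a_K}}{\|\psi-a_K\|}.
\]
Then $Y_K$ is $\calB_K$-measurable and $X_K=Y_K$ on $E$. Also $\Exp|X_K|^4\leq2$, and $\Exp[X_K\mid\calB_K]=0$ by Lemma~\ref{lem:limit}$(i)$.

Let $E_K=\{\mu(E\mid\calB_K)\geq1/2\}$. By martingale convergence, $\mu(E\triangle E_K)\to0$ as $K\to\infty$. Moreover,
\[
\Exp\big[|Y_K|^4\one_{E_K}\big]\leq2\,\Exp\big[|Y_K|^4\one_E\big]=2\,\Exp\big[|X_K|^4\one_E\big]\leq4.
\]
We have $\Exp[X_K\overline{Y_K}\one_{E_K}]=0$. Split this expectation over $E$ and its complement, and apply H\"older's inequality:
\[
\Exp\big[|X_K|^2\one_{E\cap E_K}\big]\leq\Exp\big[|X_K||Y_K|\one_{E_K\setminus E}\big]\leq8^{1/4}\mu(E_K\setminus E)^{1/2}.
\]
Similarly, $\Exp[|X_K|^2\one_{E\setminus E_K}]\leq(2\mu(E\setminus E_K))^{1/2}$. Hence $\Exp[|X_K|^2\one_E]\to0$.

\emph{This contradicts the $2$-design property.} The unit vectors $w_K$ tend weakly to zero. So the Gram--Schmidt process, applied to a sparse enough subsequence, changes them as little as we like. This gives orthonormal $v_1,v_2,\ldots\in\calH$ with $\Exp[|h_{v_i}|^2\one_E]\leq p/2$ for all $i$. For $S=\sum_{i\leq r}|h_{v_i}|^2$, Fact~\ref{fact:design} yields
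\[
pr/2\leq\Exp[(r-S)\one_E]\leq\sqrt r,
\]
which fails for large $r$.
\end{proof}

We now return to finite dimension. The important feature of the next statement is that approximate zeros of $\psi_j$ become exact zeros of the approximant.

\begin{prop}\label{prop:step}
Let $\psi_j\in\CC^{2^{n_j}}$ be unit vectors. Let $Z_j\subseteq\Omega_{n_j}$ be measurable sets with $\lim\mu(Z_j)>0$ and $\lim\sup_{s\in Z_j}|h_{\psi_j}(s)|=0$, the supremum being taken before the limit. Then there are vectors $a_j$ of uniformly bounded stabilizer rank such that
\[
\lim\|\psi_j-a_j\|=0\qquad\text{and}\qquad\lim\mu\big(Z_j\setminus Z(a_j)\big)=0.
\]
\end{prop}
\begin{proof}
Let $\psi=(\psi_j)$. Then $h_\psi$ vanishes on the ultraproduct of the $Z_j$, which has positive measure. By Proposition~\ref{prop:unique}, $\psi=\sum_{\alpha\in F}c_\alpha e_\alpha$ with $F$ finite. Put $a_j=\sum_{\alpha\in F}c_\alpha e_{\alpha,j}$. Then $\chi(a_j)\leq|F|$ and $\|\psi_j-a_j\|\to0$.

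Fix $B$. Outside a set of measure at most $|F|/B^2$, we have $|h_{e_{\alpha,j}}(s)|\leq B$ for all $\alpha\in F$. By Fact~\ref{fact:bases}$(b)$, after removing a common phase, each of these numbers is zero or an eighth root of unity times $2^{k/2}$ for an integer $k\geq0$. The coefficients $c_\alpha$ do not depend on $j$. So for such $s$, the number $|h_{a_j}(s)|$ lies in a finite set that does not depend on $j$. Choose $\tau>0$ smaller than all positive elements of that set.

By Markov's inequality, $|h_{a_j}|\leq|h_{\psi_j}|+|h_{\psi_j-a_j}|\leq\tau$ on all of $Z_j$ except a set of measure $o(1)$. Hence $\lim\mu(Z_j\setminus Z(a_j))\leq|F|/B^2$, and $B$ was arbitrary.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the forward direction fails, there are $\psi_j\in\CC^{2^{n_j}}$ with $z(\psi_j)\geq\varepsilon$ and $\chi(\psi_j)\geq j$. Then $n_j\to\infty$, because $\chi(\psi_j)\leq2^{n_j}$. By induction on $r$ we construct sequences $a^1_j,\dots,a^r_j$ of uniformly bounded stabilizer rank that are linearly independent for most $j$, and for which
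\[
Z_j^r:=Z(\psi_j)\cap Z(a_j^1)\cap\dots\cap Z(a_j^r)\qquad\text{satisfies}\qquad\lim\mu(Z_j^r)\geq\varepsilon.
\]
The case $r=0$ is the hypothesis. Suppose that we have $r$ such sequences, and let $U_j=\mathrm{span}(a^1_j,\dots,a^r_j)$. The vectors in $U_j$ have uniformly bounded rank, so $\psi_j\notin U_j$ for most $j$. Let $w_j$ be the normalized projection of $\psi_j$ onto $U_j^\perp$.

However small that projection is, $w_j$ is a linear combination of $\psi_j,a^1_j,\dots,a^r_j$, so $h_{w_j}$ vanishes on $Z_j^r$. Apply Proposition~\ref{prop:step} to $w_j$ and $Z_j^r$, and call the result $a_j^{r+1}$. Then $\lim\mu(Z_j^{r+1})=\lim\mu(Z_j^r)$. Also $a_j^{r+1}\notin U_j$ for most $j$, since it is $o(1)$-close to a unit vector orthogonal to $U_j$. This completes the induction.

By Fact~\ref{fact:design}, $\mu(Z_j^r)\leq1/(r+1)$ for most $j$. Taking $r\geq1/\varepsilon$ gives a contradiction.

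For the converse, let $\chi(\psi)=k$. A stabilizer state has at most five distinct amplitudes, so $C\psi$ has at most $5^k$ for every $C\in\Cl_n$. Two independent random amplitudes of $C\psi$ therefore agree with probability at least $5^{-k}$. Now apply Fact~\ref{fact:collision}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Otherwise there are counterexamples $\psi_j$ with $\gamma=1/j$. Suppose that $\lim n_j=\infty$. Proposition~\ref{prop:step}, with $Z_j=\{|h_{\psi_j}|\leq1/j\}$, gives $a_j$ with $\|\psi_j-a_j\|<\eta$ and $z(a_j)\geq\varepsilon/2$ for most $j$. Suppose instead that $n_j$ is constant for most $j$. There are then finitely many stabilizer states up to phase, so $a=\lim\psi_j$ has $z(a)\geq\varepsilon$. In both cases Theorem~\ref{thm:main} gives a contradiction.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Restrictions of states of high rank}

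The plan is to show that a polynomial equation confines the restrictions of $\psi$ to varieties of bounded dimension. A small restriction then determines a larger one up to finitely many choices, and this forces repeated amplitudes.

\begin{lemma}\label{lem:dominant}
Let $M>m$, and let $Y\subseteq\CC^{2^M}$ be an irreducible variety of dimension $r\geq1$. Let $\rho=(\bra{0^{M-m}}\otimes I)C$ for a uniform $C\in\Cl_M$. Then $\rho(Y)$ is Zariski dense in $\CC^{2^m}$ with probability at least $1-4^m/r$.
\end{lemma}
\begin{proof}
Let $\Pi$ project onto the tangent space of $Y$ at a smooth point, and put $A=\rho\Pi\rho^\dagger$. If $A$ is invertible, then $\rho|_Y$ is a submersion at that point, so its image is Zariski dense.

Write $D=2^M$ and $d=2^m$. By the $2$-design property, $\Exp A=(r/D)I$ and $\Exp(C\Pi C^\dagger)^{\otimes2}=\kappa I+\lambda\,\mathsf{SWAP}$, where
\[
\kappa=\frac{r^2D-r}{D(D^2-1)}\leq\frac{r^2}{D^2},\qquad\lambda=\frac{rD-r^2}{D(D^2-1)}\leq\frac{r}{D^2}.
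\]
Hence $\Exp\|A-(r/D)I\|_F^2=\kappa d+\lambda d^2-r^2d/D^2\leq rd^2/D^2$. A singular $A$ has $\|A-(r/D)I\|_F^2\geq r^2/D^2$. Markov's inequality finishes the proof.
\end{proof}

The next lemma is a standard consequence of Noetherianity. In the rest of this subsection, ``closed'' means Zariski closed.

\begin{lemma}\label{lem:atoms}
Let $\nu$ be a finitely additive probability measure on the subsets of $\CC^N$. For an irreducible closed set $Y$, put $w_Y=\inf\nu(Y\setminus Y')$, the infimum being over closed $Y'\subsetneq Y$. Then $\nu(X)=\sum_{Y\subseteq X}w_Y$ for every closed $X$.
\end{lemma}
\begin{proof}
Use Noetherian induction, starting from $X=\emptyset$. If $X=X_1\cup X_2$ with $X_1,X_2$ proper and closed, then each irreducible subset of $X$ lies in $X_1$ or $X_2$, and inclusion--exclusion applies. If $X$ is irreducible, then finite unions of proper closed subsets are proper. So $\nu(X)=w_X+\sup_{X'\subsetneq X}\nu(X')=w_X+\sum_{Y\subsetneq X}w_Y$.
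\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:generic}]
Let $X=\{p=0\}$. Suppose that $\chi(\psi_j)\to\infty$ and that a random $m$-qubit restriction of $\psi_j$ lies in $X$ with probability at least $\varepsilon$. We show that $\lim z(\psi_j)>0$, which contradicts Theorem~\ref{thm:main}.

For $S\subseteq\CC^{2^l}$, let $\nu_l(S)$ be the limit of the probability that a random $l$-qubit restriction of $\psi_j$ lies in $S$. A fixed restriction of a random restriction is again a random restriction. So $\nu_M(\rho^{-1}S)=\nu_l(S)$ for every restriction map $\rho$ from $M$ to $l$ qubits.

\emph{A variety of bounded dimension.} Fix an integer $M>4^m/\varepsilon$, and let $w_Y$ be the weights of $\nu_M$ from Lemma~\ref{lem:atoms}. They sum to $1$. Averaging over restriction maps $\rho$ from $M$ to $m$ qubits gives
\[
\varepsilon\leq\nu_m(X)=\sum_Yw_Y\Pr_\rho[\rho(Y)\subseteq X].
\]
By Lemma~\ref{lem:dominant}, some $Y$ with $w:=w_Y>0$ has $\dim Y\leq4^m/\varepsilon<M$.

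\emph{A finite fibre.} For $0\leq l\leq M$, let $Y_l$ be the closure of $(\bra{0^{M-l}}\otimes I)Y$. These varieties are irreducible, and their dimensions form a nondecreasing sequence of $M+1$ integers in $[0,M-1]$. So $\dim Y_l=\dim Y_{l+1}$ for some $l$.

Write the vectors of $\CC^{2^{l+1}}$ as pairs $(y,y')$ according to the first qubit. The map $(y,y')\mapsto y$ from $Y_{l+1}$ to $Y_l$ is dominant, hence generically finite. Thus there are a closed set $Y'\subsetneq Y_l$ and an integer $K$ such that
\[
S=\{(y,y')\in Y_{l+1}:y\notin Y'\}
\]
contains at most $K$ pairs with any given $y$. The preimage of $S$ in $\CC^{2^M}$ contains a nonempty open subset of $Y$, so $\nu_{l+1}(S)\geq w$.

\emph{Repeated amplitudes.} For a uniform $C\in\Cl_{n_j}$ and $x\in\FF_2^{n_j-l}$, put $\phi_x=(\bra{x}\otimes I)C\psi_j$. For each $x\neq0$, the pair $(\phi_0,\phi_x)$ is a random $(l+1)$-qubit restriction, since a CNOT circuit maps $x$ to $0\cdots01$. Let $f(C)$ be the fraction of nonzero $x$ with $(\phi_0,\phi_x)\in S$. Then $\Exp f\geq w-o(1)$.

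Given $C$, the vectors $\phi_x$ counted by $f(C)$ take at most $K$ values. So for independent uniform nonzero $x,x'$,
\[
\Pr[\phi_x=\phi_{x'}]\geq\Exp[f^2]/K\geq w^2/K-o(1).
\]
The event $x=x'$ has probability $o(1)$. For fixed $x\neq x'$, the equality $\phi_x=\phi_{x'}$ implies that two fixed amplitudes of $C\psi_j$ agree. By Fact~\ref{fact:collision}, $\lim z(\psi_j)\geq w^2/K>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
The $m$-qubit vectors of rank less than $2^m$ form a finite union of proper subspaces. So they lie in the zero set of a nonzero polynomial, and Theorem~\ref{thm:generic} gives $(i)$. The same observation shows that a class of bounded rank is not dense for large $m$. Conversely, suppose that a nonzero polynomial $p$ vanishes on $\mathcal{C}\cap\CC^{2^m}$. Then $p$ vanishes on every $m$-qubit restriction of a member of $\mathcal{C}$, so every member has rank at most $\max\{2^m,R(p,1)\}$.
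\end{proof}

\subsection{Gapped states and short lattice vectors}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Fix $C\in\Cl_n$ and let $f(x)=2^{n/2}\bra{x}C\psi$, so that $\Exp_x|f(x)|^2=1$. Apply the hypothesis to $s=C^\dagger(\ket{x}-\ket{y})/\sqrt2$. It shows that distinct values of $f$ differ by at least $\sqrt{2/N}$.

At least half of all $x$ have $|f(x)|\leq\sqrt2$. Comparing areas of discs, $f$ takes at most $(2\sqrt N+1)^2\leq9N$ values on these $x$. So $f(x)=f(y)$ with probability at least $1/(36N)$ for independent uniform $x,y$. By Fact~\ref{fact:collision},
\[
z(\psi)\geq\frac1{36N}-2^{-n}.
\]
If $2^n\geq72N$, then Theorem~\ref{thm:main} gives $\chi(\psi)\leq R(1/(72N))$. Otherwise $\chi(\psi)\leq2^n<72N$.

Finally, the vectors of $\mathsf{BW}_n$ have amplitudes in $(1+i)^{-n}\mathbb{Z}[i]$, and every Clifford unitary preserves $\mathsf{BW}_n$ up to a global phase~\cite{KS24}. So $2^n|\la s|v\ra|^2$ is an integer for all $v\in\mathsf{BW}_n$ and all $s$. If $0<\|v\|^2\leq N$, then $v/\|v\|$ satisfies the hypothesis above.
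\end{proof}

\end{document}
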